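# Learning bounded stacks of tiers and other shallow stochastic languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tier remembers the last few symbols drawn from a hidden subset of the alphabet, and stacks of tiers simulate all counter-free automata. This paper gives an algorithm that learns, from random positive examples, any distribution on words of length $n$ generated by a deterministic automaton whose state is computable by constant-depth circuits. The time is quasi-polynomial in $n$, the alphabet size, the number of states, the circuit size and the inverse error. Nothing is assumed about the probabilities. The class includes stacks of bounded height with polylogarithmically many unknown, overlapping tiers. The output is an automaton close to the target in total variation, rather than the tiers themselves. If noisy linear equations modulo each prime cannot be solved in quasi-polynomial time, then patterns over a fixed finite monoid are learnable in quasi-polynomial time exactly when the monoid is aperiodic.

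## 1 Introduction

This paper presents the Shallow Automaton Inference Algorithm (SAIA), a learner for stochastic languages in which local and long-distance constraints interact. Call a probabilistic deterministic automaton *shallow* if its state can be computed from the input by small circuits of constant depth. Suppose it has $N$ states and $s$ symbols, and the circuits have size $S$ and depth $\Delta$. From independent examples of length $n$, SAIA learns its distribution to within $\varepsilon$, with probability $1-\delta$, in time

$$\exp\big(\lambda^{O(\Delta)}\big),\qquad \lambda=\log\frac{nsNS}{\varepsilon\delta}.$$

The problem comes from Jardine and Heinz (2016), who showed how to induce one tier together with the constraints on it. They noted that real languages have several tiers, that real constraints have exceptions, and that local constraints can remove the very words their learner needs. We ask whether such a system can be learned from the words it actually produces. The alphabet size is treated as a variable, so enumerating the tiers takes exponential time.

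Later work handled wider windows (Jardine and McMullin, 2017) and several tiers (McMullin et al., 2019; De Santo and Aksënova, 2021; Swanson, 2025). Those learners rely on the input containing a suitable set of words. Statistical methods for finding tiers (Goldsmith and Riggle, 2012; Gouskova and Gallagher, 2020) have been evaluated empirically. For cascades of automata, Ronca et al. (2023) bound the number of labelled examples needed.

Learning general probabilistic deterministic automata is at least as hard as learning noisy parities (Kearns et al., 1994). The standard positive results assume distinguishable states (Ron et al., 1998; Clark and Thollard, 2004) or well-conditioned matrices (Mossel and Roch, 2006; Hsu et al., 2012). SAIA replaces these numerical assumptions with a structural one.

The closest techniques come from supervised learning. Linial et al. (1993) learn constant-depth circuits under the uniform distribution. Chandrasekaran et al. (2026) and Feng et al. (2026) extend this to certain graphical models under mixing or local sampling conditions. We share with that line of work the idea of transferring polynomial approximations through a sampler. Our source need not mix, and the sampler must be learned. We also use spectral outlier removal (Diakonikolas et al., 2018; Goel et al., 2024) and a construction of Braverman (2010).

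The new difficulty is that a sampler for prefixes is needed to predict the next symbol, while predictions are needed to build the sampler. Naive alternation multiplies the error at each of $n$ positions. We show how to charge each error only to the dyadic blocks that contain it, so that it is multiplied just $O(\log n)$ times.

§2 gives the linguistic motivation and §3 the preliminaries. §4 defines shallow languages and stacks of tiers. §5 presents SAIA and proves it correct. §6 proves conditional lower bounds and discusses limitations, and §7 concludes.

## 2 Linguistic motivation

Jardine and Heinz point to KiYaka, which has vowel harmony on one tier and nasal harmony on another. Add syllable structure, and each of three systems restricts the evidence available for the other two. There are also patterns in which a segment's membership in a tier depends on its context (De Santo and Graf, 2019). When that context is a bounded number of preceding segments, one tier is reading the contents of another.

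Even one tier can defeat the distinguishability assumption.

**Example 1.** A word starts with $x$ or $y$, continues with $n-2$ uniformly random symbols from $\{b,c\}$, and ends by repeating its first symbol. This is harmony on the tier $\{x,y\}$. The states reached by $x$ and by $y$ have disjoint futures. Yet on any one suffix their probabilities differ by at most $2^{-(n-2)}$, and the guarantees of Clark and Thollard (2004) depend polynomially on the inverse of this number.

More broadly, attested segmental phonotactics appears to be largely star-free, and its restricted complexity is often attributed to learning (Heinz, 2010). Theorem 2 gives a precise sense in which star-freeness is a boundary for learning from random positive data.

## 3 Preliminaries

The alphabet $\Sigma$ has size $s\ge2$, words have length $n\ge2$, and $0<\varepsilon,\delta\le1/2$. We write $w_{\le t}$ for a prefix and $w_I$ for the factor occupying an interval $I$. The norm $\|\cdot\|$ is the $\ell_1$ norm, which for distributions gives twice the total variation distance. For a measure $\mu$, let $\mu[f]=\sum_x\mu(x)f(x)$.

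We use two standard inequalities. For processes that emit one symbol at a time,

$$\|P-P'\|\le \mathbb E_{w\sim P}\sum_t\big\|P(w_{t+1}=\cdot\mid w_{\le t})-P'(w_{t+1}=\cdot\mid w_{\le t})\big\|.\tag{1}$$

For distributions on pairs, with any choice of the undefined conditionals,

$$\sum_x\mu(x)\,\|\mu(\cdot\mid x)-\mu'(\cdot\mid x)\|\le2\|\mu-\mu'\|.\tag{2}$$

### 3.1 Automata, distributions, and learning

A *probabilistic automaton* starts in a fixed state. At each position it draws a symbol and a new state from a distribution determined by the position and the current state. Its word probabilities can be computed by dynamic programming.

It is *deterministic* if the new state is a total function of the position, the old state and the symbol. In that case $q(x)$ is the state reached by $x$, and $o_t(\cdot\mid q)$ is the law of symbol $t+1$ in state $q$.

A learner receives independent words from the target $P$, along with bounds on the size parameters. It must output, with probability at least $1-\delta$, a probabilistic automaton $Q$ with $\|Q-P\|\le\varepsilon$. As usual, we ignore numerical rounding in real arithmetic and eigenvector computations.

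### 3.2 Circuits and polynomials

Circuits have negations and AND and OR gates of unbounded fan-in. Depth counts AND and OR layers. Let $U$ denote the uniform distribution on a Boolean cube. The parity functions are orthonormal under $U$. Let $F$ be computed by a circuit of size $S$ and depth $\Delta$, and let $0<\tau<1/2$.

**Fact 1** (Tal, 2017, sharpening Linial et al., 1993). *The truncation $\tilde F$ of the Fourier expansion of $F$ at degree $O(\log S)^{\Delta-1}\log(2/\tau)$ satisfies $U[(F-\tilde F)^2]\le\tau$.*

**Fact 2** (Braverman, 2010; see Harsha and Srinivasan, 2019, Lemma 9). *For some $K=(\log(S/\tau))^{O(\Delta)}$ there is a random pair $(f,E)$ with the following properties. The polynomial $f$ has degree at most $K$, and $|f|\le2^K$ on the cube. The circuit $E$ has depth $\Delta+3$ and size $\mathrm{poly}(S\log(1/\tau))$. For every input $r$, $\Pr[E(r)=1]\le\tau$, and $E(r)=0$ implies $f(r)=F(r)$.*

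## 4 Shallow languages and stacks of tiers

### 4.1 Shallow stochastic languages

**Definition 1.** *A distribution on $\Sigma^n$ is* $(N,S,\Delta)$-shallow *if it is generated by a deterministic probabilistic automaton with at most $N$ states such that, for each $t<n$ and each state $q$, the predicate $q(x)=q$ on $\Sigma^t$ has a circuit of size at most $S$ and depth at most $\Delta$. Here $\Delta\ge1$, and the circuit's inputs are the predicates $x_i=\sigma$.*

The probabilities $o_t$ are arbitrary. In particular, the definition is closed under global normalization. Give each transition and each final state a nonnegative weight, and make $P(w)$ proportional to the product of the weights along $w$. The same transitions generate $P$: take $o_t(\sigma\mid q)$ proportional to the weight of the transition times the total weight of its completions.

### 4.2 Stacks of tiers

Fix $k\ge2$. A *tier* over an alphabet $\Gamma$ is a subset $T\subseteq\Gamma$. Its state after an input is the sequence of the last $k-1$ symbols that belong to $T$, or all of them if there are fewer.

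**Definition 2.** *A* stack of tiers *of height $h$ and breadth $m$ has $h$ layers of $m$ tiers each. The first layer reads the word. Each later layer reads the current symbol together with the states of all lower layers just before that symbol. The state of the stack is the tuple of all its tier states.*

Height one, with zero–one weights, includes the uniform distribution on the words of length $n$ in any intersection of $m$ Tier-based Strictly $k$-Local languages (Heinz et al., 2011). Local constraints use the tier $\Sigma$. General weights give maximum entropy grammars over $m$ tiers (Hayes and Wilson, 2008), with any combination of strict and violable constraints. Words of varying length can be padded with an end symbol, which costs one more tier.

**Proposition 1.** *Every distribution generated by such a stack is $(N,S,4h)$-shallow, with $N=(s+1)^{(mk)^h}$ and $S=\mathrm{poly}(N,n^k)$.*

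*Proof.* Let $\Gamma_i$ be the input alphabet of layer $i$. The layer has at most $(|\Gamma_i|+1)^{m(k-1)}$ states, so $|\Gamma_{i+1}|+1\le(|\Gamma_i|+1)^{mk}$. This gives $N$.

Suppose gates identify the input of a layer at every position. One OR says that a position is off a given tier. That tier is in state $u$ exactly when some $|u|$ positions spell $u$ and all other positions after the first of them are off the tier. If $|u|<k-1$, all other positions must be off the tier. This is an OR of at most $n^{k-1}$ ANDs. One more AND identifies the next layer's input, or the state of the stack. Each layer thus adds depth four and $\mathrm{poly}(N,n^k)$ gates. □

A *reset automaton* is one in which each input either leaves the state unchanged or sets it to a value determined by that input. Its state is therefore a function of the state of one tier. The Krohn–Rhodes theorem (Krohn and Rhodes, 1965; Maler, 2010) says that every counter-free automaton is a homomorphic image of a cascade of reset automata. Hence its state is a function of the state of a stack of tiers, whose height depends only on the automaton.

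## 5 Algorithm

From now on $P$ is $(N,S,\Delta)$-shallow, and $J=\lceil\log n\rceil$. §5.1 shows how to represent words by random bits. §5.2 fixes terminology, §5.3 describes SAIA, and §5.4 proves the main theorem.

### 5.1 Seeds

The first lemma uses the familiar method of sampling a Markov chain by repeated bisection.

**Lemma 1.** *Let $Q$ be a probabilistic automaton on $\Sigma^l$ with at most $M$ states per position, where $l\le n$ is a power of two. Let $0<\gamma<1$ and $\kappa=\lceil\log(nMs/\gamma)\rceil$. One can construct $G:\{0,1\}^{l\kappa}\to\Sigma^l$ such that:*

1. *$\|G(U)-Q\|\le\gamma$;*
2. *each output symbol depends on at most $(J+1)\kappa$ bits;*
3. *given $y$, one can compute $|G^{-1}(y)|$ and the $i$th element of $G^{-1}(y)$ in a fixed order.*

*All operations take time $\mathrm{poly}(n,M,s,1/\gamma)$.*

*Proof.* Let $Z_j$ consist of symbol $j$ and the state after it, with $Z_0$ constant. This is a Markov chain with at most $Ms$ values per position. Draw $Z_l$. Then, recursively, draw the midpoint of each dyadic interval from its conditional law given the two endpoints. Use arbitrary laws for impossible endpoints. By the Markov property this samples the chain exactly.

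Round each of these laws to multiples of $2^{-\kappa}$, and give each draw its own $\kappa$ bits. Each law changes by at most $Ms2^{-\kappa}\le\gamma/n$, so (1) gives the first claim.

The value $Z_j$ depends only on the draw of $Z_l$ and the draws along one branch of the bisection. This gives the second claim.

For the third, consider each dyadic interval and each pair of endpoint values. Count the settings of the interior bits whose output agrees with $y$. The counts are obtained from those of the two halves by summing over the midpoint's bits. The $i$th element is found by descending through the same table. □

We call $G$ a *generator*, and an element of $G^{-1}(y)$ a *seed* of $y$.

### 5.2 Terminology

The seeds of real words will not be uniform. The following weaker property, the spectral boundedness of Goel et al. (2024), will suffice.

**Definition 3.** *A measure $\mu$ of mass at most one on a cube is* $C$-bounded at degree $d$ *if $\mu[p^2]\le C\,U[p^2]$ for every polynomial $p$ of degree at most $d$.*

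**Lemma 2.** *Given $S',\Delta'$, $C\ge1$ and $0<\beta<1/2$, there is $d=(\log(2S'C/\beta))^{O(\Delta')}$ with the following property. If $F$ has a circuit of size $S'$ and depth $\Delta'$, and $\mu$ is $C$-bounded at degree $d$, then some $p$ of degree at most $d$ satisfies $U[p^2]\le4$ and $\mu[|F-p|]\le\beta$.*

*Proof.* We adapt the construction of Braverman (2010). Apply Fact 2 with $\tau=\beta^2/(32C)$. By averaging, fix a pair $(f,E)$ with $\mu[E]+U[E]\le2\tau$. By Fact 1, take a Fourier truncation $\tilde E$ with $U[(E-\tilde E)^2]\le4^{-K}$. Truncation is an orthogonal projection, so $U[\tilde E^2]\le2\tau$.

Put $p=f(1-\tilde E)$. Both $p$ and $\tilde E$ have degree at most some $d$ of the stated form, independent of $\mu$. Since
$$p=F(1-E)+f(E-\tilde E),$$
we have $U[p^2]\le4$. Where $E=0$, we have $F-p=F\tilde E$. Cauchy–Schwarz and boundedness give
$$\mu[|F-p|]\le\mu[|\tilde E|]+\mu[E]+\mu[E|p|]\le\sqrt{2C\tau}+2\tau+2\sqrt{2C\tau}\le\beta.\qquad\square$$

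**Blocks.** For $1\le t<n$, obtain $t^-$ from $t$ by clearing its lowest binary one. The *block* of $t$ is $I_t=(t^-,t]$. Let $|t|_1$ be the number of binary ones of $t$. Two properties are used below:

- The blocks $I_t,I_{t^-},\ldots$ partition $(0,t]$ into $|t|_1\le J$ parts.
- If $t^-<i<t$, then $|I_i|\le|I_t|/2$.

This is the bookkeeping of the logarithmic method of Bentley and Saxe (1980).

**Examples and histories.** Each word $w\sim P$ is given an independent *tape* of uniform random numbers $\xi_1,\xi'_1,\ldots,\xi_n,\xi'_n\in[0,1]$. The word and tape form an *example*. Its *history* $z_t$ consists of the whole tape and $w_{\le t}$. Given $z_t$, the law of the rest of the word depends only on $t$ and $q(w_{\le t})$.

**Stages.** Stage $t\ge1$ constructs three objects.

- A generator $G_t$ for the block $I_t$. An example's seed $r_t$ is chosen uniformly from $G_t^{-1}(w_{I_t})$ using $\xi_t$. If that set is empty, the seed is *missing* and $r_t$ is all zeros. Put $\rho_t=(\rho_{t^-},r_t)$, with $\rho_0$ empty.
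- An event $A_t\subseteq A_{t-1}$, the examples still *retained*. It depends only on $w_{\le t}$ and the tape entries with index at most $t$. On $A_t$ none of $r_1,\dots,r_t$ is missing, so applying the generators to $\rho_t$ recovers $w_{\le t}$. The event $A_0$ contains every example.
- A *predictor* $\hat o_t$, which maps $\rho_t$ to a distribution on $\Sigma$.

Stage 0 constructs only $\hat o_0$. Probabilities below refer to a fresh example, with all objects constructed so far held fixed. Define
$$\mu_t(\rho)=\Pr(A_t\text{ and }\rho_t=\rho),\qquad L_t=\Pr(A_{t-1})-\Pr(A_t).$$

**Parameters.** Set
$$B=64n^3,\quad \gamma=\frac{\varepsilon}{B^{J+1}},\quad \delta'=\frac{\delta}{3n},\quad C_t=\Big(\frac{4N}{\gamma}\Big)^{|t|_1},\quad \beta=\frac{\gamma^2}{16Ns^2},$$
and $M(\alpha)=\lceil(2N/\alpha)\ln(2nN/\delta')\rceil$.

Let $\kappa$ be given by Lemma 1 with $M=M(\gamma)$, and put $S'=S+ns2^{(J+1)\kappa+1}$. Let $d$ be given by Lemma 2 for $S'$, depth $\Delta+2$, $C=(4N/\gamma)^J$ and $\beta$. Boundedness always refers to this degree. None of the other parameters depends on $d$.

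At a given stage, $\phi(\rho)$ is the vector of all $\pm1$-valued parities of degree at most $d$, and $D$ is its dimension.

### 5.3 Algorithm

```
Data:   random words from P; the parameters n, N, S, Δ, ε, δ
Result: a probabilistic automaton

function main:
    ô_0 = get_predictor(0)
    for t = 1, ..., n−1 do
        G_t = the generator (Lemma 1) of get_chain(t⁻, t, γ)
        χ_t = get_filter(t)
        A_t = the examples in A_(t−1) whose seed r_t is not
              missing and which have ξ'_t ≤ χ_t(ρ_t)
        ô_t = get_predictor(t)
    end
    Return get_chain(0, n, ε/(18n))
```

**Algorithm 1:** The Shallow Automaton Inference Algorithm (SAIA). Every estimate uses fresh examples.

**`get_chain`$(a,b,\alpha)$** uses only examples in $A_a$. For a history $z$ at time $j$, with $a<j<b$, let $\hat P_z$ be the law on $\Sigma^{(j,b]}$ obtained by drawing symbols from $\hat o_j,\ldots,\hat o_{b-1}$. Seeds are computed from the tape of $z$. This law can be sampled and evaluated.

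For each such $j$, draw $M=M(\alpha)$ histories as *centers*. To label a history $z$, estimate its distance to each center $c$ from the identity
$$\|\hat P_z-\hat P_c\|=2\,\mathbb E_{y\sim\hat P_z}\big(1-\hat P_c(y)/\hat P_z(y)\big)_+,$$
using $\lceil M/\alpha^2\rceil$ fresh draws. The label $c_j$ is the center with the least estimate. The labels $c_a$ and $c_b$ are constant.

Estimate the law of each triple $(c_{j-1},w_j,c_j)$, for $a<j\le b$, to within $\alpha/2$. Return the automaton whose states are the labels and whose transitions are the estimated conditional laws.

**`get_filter`$(t)$** works on the event $A$ that the example is in $A_{t-1}$ and $r_t$ is not missing. Put $C=C_t/4$, and start with the function $\chi=1$. Estimate the symmetric matrix
$$\mathbb E\big[1_A\,\chi(\rho_t)\,\phi(\rho_t)\phi(\rho_t)^{\mathsf T}\big]$$
to within 1 in operator norm. If the top eigenvalue of the estimate is at most $3C$, return $\chi$. Otherwise take a top unit eigenvector $v$, put $p=\langle v,\phi\rangle$, replace $\chi$ by $\chi(1-p^2/D)$, and repeat. Since $p^2\le D$, the values of $\chi$ stay in $[0,1]$.

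**`get_predictor`$(t)$** uses a matching loss in the sense of Auer et al. (1995). Let $\mathrm{clip}(u)$ be the point of $[0,1]$ nearest to $u$, and let $\psi(u)=\int_0^u\mathrm{clip}(v)\,dv$. For each symbol $\sigma$, minimize
$$\Phi(p)=\mathbb E\Big[1_{A_t}\big(\psi(p(\rho_t))-1[w_{t+1}=\sigma]\,p(\rho_t)\big)\Big]$$
to within $\beta$, over polynomials of degree at most $d$ with $U[p^2]\le4N^2$. Clip the $s$ resulting polynomials and normalize their values to sum to one. If all are zero, use the uniform distribution.

### 5.4 Learning in quasi-polynomial time and data

We show that every stage preserves three invariants:

- **(a)** $\mu_t$ is $C_t$-bounded.
- **(b)** $\mathbb E\big[1_{A_t}\|\hat o_t(\rho_t)-o_t(\cdot\mid q(w_{\le t}))\|\big]\le\gamma$.
- **(c)** If $t\ge1$ and $|I_t|=2^i$, then $L_t\le B^{i+1}\gamma$.

Since $i+1\le J$, invariant (c) gives $L_t\le\varepsilon/B$. So $\Pr(A_t)\ge1/2$ as long as the invariants hold.

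The first step is that the prediction error on retained examples does not depend on earlier errors.

**Lemma 3.** *If (a) holds at stage $t$, then `get_predictor` establishes (b) with probability at least $1-\delta'$.*

*Proof.* Let $x(\rho)$ be the prefix obtained by applying the generators to $\rho$, and let $F_q(\rho)=1[q(x(\rho))=q]$. By Lemma 1, each predicate $x(\rho)_i=\sigma$ is an OR of ANDs on at most $(J+1)\kappa$ bits. So $F_q$ has a circuit of size $S'$ and depth $\Delta+2$. Let $p_q$ be its approximation under $\mu_t$ from Lemma 2.

Fix $\sigma$. On $A_t$, the probability that $w_{t+1}=\sigma$, given the history, is $F(\rho_t)$, where $F=\sum_qo_t(\sigma\mid q)F_q$. The polynomial $p^*=\sum_qo_t(\sigma\mid q)p_q$ is feasible, and $\mu_t[|p^*-F|]\le N\beta$.

For every $p$,
$$\Phi(p)-\Phi(F)=\mu_t\Big[\int_F^p(\mathrm{clip}(v)-F)\,dv\Big].$$
Since $0\le F\le1$, it follows that
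$$\tfrac12\,\mu_t[(\mathrm{clip}(p)-F)^2]\le\Phi(p)-\Phi(F)\le\mu_t[|p-F|].$$

In Fourier coordinates, $\Phi$ is convex and the feasible set is a ball of radius $2N$. Each example gives an unbiased gradient of norm at most $\sqrt D$. Projected stochastic gradient descent (Nemirovski et al., 2009) therefore reaches accuracy $\beta$, with probability $1-\delta'/s$, in $\mathrm{poly}(D,N,1/\beta,\log(s/\delta'))$ steps. Its output satisfies
$$\mu_t[(\mathrm{clip}(p)-F)^2]\le2(N+1)\beta\le\gamma^2/(4s^2).$$
By Cauchy–Schwarz, the absolute errors sum over $\sigma$ to at most $\gamma/2$. Normalizing a nonnegative vector at most doubles its distance to a distribution. □

Next, the error in modelling a block depends only on what was discarded *inside* that block.

**Lemma 4.** *Let $0\le a<b\le n$ and $0<\alpha<1$, and suppose the invariants hold through stage $b-1$. Let $\nu$ be the law of $w_{(a,b]}$ given $A_a$, and put*
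$$\theta=2n\Big(\gamma+2\sum_{a<i<b}L_i\Big).$$
*With probability at least $1-\delta'$, `get_chain`$(a,b,\alpha)$ returns $Q$ with $\|Q-\nu\|\le n(8\theta+9\alpha)$.*

*Proof.* Let $P_z$ be the true law of $w_{(j,b]}$ given the history $z=z_j$. Conditioning on $A_a$ does not change it, because $z_j$ determines whether $A_a$ holds.

For $a<i<b$, the prediction error at time $i$, integrated over $A_a$, is at most $\gamma+2\Pr(A_a\setminus A_i)$ by (b). Apply (1) and divide by $\Pr(A_a)\ge1/2$. This gives
$$\mathbb E\|\hat P_z-P_z\|\le\theta,\tag{3}$$
where, here and for the rest of the proof, probabilities are conditional on $A_a$.

*The centers are adequate.* Fix $a<j<b$. Let $\pi_q$ be the probability of state $q$ at time $j$, and let $\theta_q$ be the mean of $\|\hat P_z-P_z\|$ given that state. Suppose $\pi_q\ge\alpha/N$. By Markov's inequality, a random history has state $q$ and error at most $2\theta_q$ with probability at least $\alpha/(2N)$. So, except with probability $\delta'/2$, every such pair $(j,q)$ has a center of this kind. Fix such centers.

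Histories with the same state have the same $P_z$, and the remaining states have total probability at most $\alpha$. Hence
$$\mathbb E\min_c\|\hat P_z-\hat P_c\|\le3\theta+2\alpha.$$
Each of the $M$ distance estimates is unbiased with variance at most $\alpha^2/M$, so their largest error has mean at most $\alpha$. Choosing by the estimates thus costs at most $2\alpha$. With (3),
$$\mathbb E\|P_z-\hat P_{c_j}\|\le4\theta+4\alpha.$$

Let $\bar P_c$ be the true law of $w_{(j,b]}$ given $c_j=c$. It is the average of $P_z$ given that label. By convexity, $\mathbb E\|\bar P_{c_j}-\hat P_{c_j}\|\le4\theta+4\alpha$ as well. Therefore
$$\mathbb E\|P_z-\bar P_{c_j}\|\le8\theta+8\alpha.\tag{4}$$

*The labels are nearly Markov.* Let $Q^*$ be the automaton with the true conditional laws of $(w_j,c_j)$ given $c_{j-1}$. By induction on $j$, each triple $(c_{j-1},w_j,c_j)$ has its true law under $Q^*$. Let $Q_j$ follow $Q^*$ through position $j$ and then finish according to $\bar P_{c_j}$. Then $Q_a=\nu$ and $Q_b=Q^*$.

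The law $Q_{j-1}$ can also be described as following $Q^*$ through position $j$ and finishing with the true law of the remainder given $(c_{j-1},w_j,c_j)$. The triple depends only on $z_j$ and independent coins. So that law is the average of $P_{z_j}$ given the triple. Convexity and (4) yield $\|Q_{j-1}-Q_j\|\le8\theta+8\alpha$ for $j<b$, and $Q_{b-1}=Q_b$.

Finally, $\mathrm{poly}(M,s,1/\alpha,\log(n/\delta'))$ examples estimate all the triple laws to within $\alpha/2$, except with probability $\delta'/2$. By (1) and (2), using the estimates costs at most $\alpha$ per position. □

The next lemma shows that the filter does not pay again for errors in earlier blocks.

**Lemma 5.** *Let $a=t^-$, and suppose the invariants hold through stage $t-1$. Let $\nu$ be the law of $w_{I_t}$ given $A_a$, and let $R=G_t(U)$. With probability at least $1-\delta'$, `get_filter` stops within $D+1$ rounds, establishes (a), and achieves*
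$$L_t\le2\big(\gamma+\|R-\nu\|\big).$$

*Proof.* Let $\pi_q$ be the probability of state $q$ at time $a$, given $A_a$. Let $P_q$ be the law of the block from that state, so that $\nu=\sum_q\pi_qP_q$. To an example with state $q$ at time $a$ and block $y$, assign the weight
$$g(q,y)=1[\pi_q\ge\gamma/N]\cdot\min\{1,R(y)/\nu(y)\}.$$
This weight is used only in the analysis. It vanishes when the seed is missing, and
$$\mathbb E[1_{A_a}(1-g)]\le\gamma+\|R-\nu\|.\tag{5}$$
Since $P_q\le\nu/\pi_q$, it also satisfies
$$P_q(y)\,g(q,y)\le(N/\gamma)R(y).\tag{6}$$

Condition on $w_{\le a}$ and the tape entries with index at most $a$. These determine $A_a$, $\rho_a$ and $q$. The block then has law $P_q$, and $r_t$ is uniform among its seeds whenever it has any. Drawing $y$ from $R$ and then a uniform seed of $y$ gives exactly $U$. Since $A\subseteq A_a$, inequality (6) shows that for every $p$ of degree at most $d$,
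$$\mathbb E[1_A\,g\,p(\rho_a,r_t)^2]\le\frac N\gamma(\mu_a\otimes U)[p^2]\le\frac N\gamma C_a\,U[p^2]=C\,U[p^2].\tag{7}$$
The second inequality applies (a) at stage $a$, separately for each value of $r_t$.

With $\mathrm{poly}(D,\log(1/\delta'))$ examples per round, the first $D+1$ matrix estimates are all accurate with probability $1-\delta'$. Assume they are. Since $C\ge1$, in a round that does not stop we have $\mathbb E[1_A\chi p^2]>2C$ and $U[p^2]=1$. That round removes mass more than $2C/D$, which bounds the number of rounds. On stopping, the true top eigenvalue is at most $4C=C_t$. This proves (a).

Split each example's mass into parts $g$ and $1-g$. By (7), each round removes at most $C/D$ from the $g$ parts. So at least half of the removed mass comes from the $1-g$ parts. Examples with missing seeds have $g=0$. Therefore $L_t\le2\,\mathbb E[1_{A_{t-1}}(1-g)]$, and (5) completes the proof. □

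**Lemma 6.** *With probability at least $1-\delta$, SAIA returns $Q$ with $\|Q-P\|\le\varepsilon$.*

*Proof.* There are at most $3n$ subroutine calls. Each fails with probability at most $\delta'$, given that its predecessors succeeded. Suppose none fails.

At stage 0, (a) is trivial and Lemma 3 gives (b). At stage $t\ge1$, Lemma 5 gives (a) and Lemma 3 gives (b). Lemmas 1, 4 and 5 give
$$L_t\le2\big(2\gamma+n(8\theta+9\gamma)\big)\le64n^2\Big(\gamma+\sum_{t^-<j<t}L_j\Big).$$
Let $|I_t|=2^i$. The sum has fewer than $n$ terms. Each belongs to a block of length at most $2^{i-1}$, so each is at most $B^i\gamma$. Thus $L_t\le64n^3B^i\gamma=B^{i+1}\gamma$, which is (c).

In the final call, $a=0$ and $\nu=P$. Since $\gamma$ and every $L_t$ are at most $\varepsilon/B$, we have $\theta\le4n^2\varepsilon/B=\varepsilon/(16n)$. With $\alpha=\varepsilon/(18n)$, Lemma 4 bounds the error by $\varepsilon$. □

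**Lemma 7.** *SAIA uses time and data $\exp(\lambda^{O(\Delta)})$.*

*Proof.* Both $\log(1/\gamma)$ and $\kappa$ are $O(\lambda^2)$. So $\log S'$ and $\log C_t$ are $O(\lambda^3)$, and $d=\lambda^{O(\Delta)}$. Each $\rho_t$ has at most $n\kappa$ bits, so $D\le(n\kappa+1)^d=\exp(\lambda^{O(\Delta)})$.

Computing seeds, retention and predictions requires only the stored generators and polynomials. It never reruns an earlier subroutine. Sampling from $A_a$ by rejection accepts at least half the examples, so the required number is collected with overwhelming probability at polynomial cost. Each call therefore takes time polynomial in $n,s,N,D,1/\gamma$ and $\log(1/\delta)$. A run that exceeds this bound can be aborted. □

**Theorem 1.** *Given $n,N,S,\Delta,\varepsilon,\delta$ and independent examples from any $(N,S,\Delta)$-shallow distribution $P$ on $\Sigma^n$, SAIA outputs, with probability at least $1-\delta$, a probabilistic automaton $Q$ with $\|Q-P\|\le\varepsilon$. The automaton need not be deterministic, and has $O((nN/\varepsilon)\log(nN/\delta))$ states per position. The time and data used are*
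$$\exp\Big(\big(\log\tfrac{nsNS}{\varepsilon\delta}\big)^{O(\Delta)}\Big).$$

*Proof.* Combine Lemmas 6 and 7. The number of states per position is at most $M(\varepsilon/(18n))$. □

**Corollary 1.** *Distributions generated by stacks of unknown tiers, with height $h$, breadth $m$ and window $k$, are learnable in time $\exp\big(((mk)^h\log\frac{ns}{\varepsilon\delta})^{O(h)}\big)$. This is quasi-polynomial when $h$ is fixed and $m,k$ are polylogarithmic in $ns$.*

*Proof.* Apply Theorem 1 to Proposition 1. □

Categorical languages can also be approximately recovered, even when they occupy an exponentially small part of $\Sigma^n$.

**Corollary 2.** *Suppose the target in Theorem 1 is uniform on a language $X\subseteq\Sigma^n$. Draw one more example $w_0$, and put $\hat X=\{w:Q(w)\ge Q(w_0)/2\}$. With probability at least $1-\delta-4\varepsilon$, $|\hat X\mathbin\triangle X|\le3\varepsilon|X|$.*

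*Proof.* If $\|Q-P\|\le\varepsilon$, all but a fraction $4\varepsilon$ of the words of $X$ have $Q(w)|X|\in[3/4,5/4]$. If $w_0$ is such a word, every misclassified word contributes at least $3/(8|X|)$ to $\|Q-P\|$. □

## 6 Discussion

Finding a tier is one case of finding out how each symbol acts on a finite memory. Fix a finite monoid $\mathcal M$ and $k\ge2$. Let $\mathcal F(\mathcal M,k)$ consist of the distributions, over any alphabet and length, for which there is a map $\eta:\Sigma\to\mathcal M$ such that the law of $w_{t+1}$ depends only on

- the position $t$,
- the last $k-1$ symbols, and
- the product $\eta(w_1)\cdots\eta(w_t)$.

The learner is not given $\eta$. The monoid is *aperiodic* if it contains no nontrivial group. Aperiodic monoids recognize exactly the star-free languages (Schützenberger, 1965).

In the problem of *noisy linear equations modulo $p$*, one must recover $y\in\mathbb Z_p^\ell$ from independent pairs $(u,b)$. Here $u$ is uniform, and $b=\langle u,y\rangle$ with probability $0.9$ and is otherwise uniform among the other values. For $p=2$ this is noisy parity.

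**Theorem 2.** *If $\mathcal M$ is aperiodic, then $\mathcal F(\mathcal M,k)$ is learnable in time quasi-polynomial in $n,s,1/\varepsilon,1/\delta$. Otherwise there is a prime $p$ such that any such learner solves noisy linear equations modulo $p$ in quasi-polynomial time.*

*Proof.* If $\mathcal M$ is aperiodic, the automaton that multiplies its elements is counter-free. By §4.2, its state is a function of the state of a stack whose height depends only on $\mathcal M$. Pull the tiers back through $\eta$, add the tier $\Sigma$ to the first layer, and apply Corollary 1.

For the converse we adapt the reduction of Kearns et al. (1994). Some $g\in\mathcal M$ generates a group of prime order $p$. Encode $(u,b)$ as the word
$$(1,u_1)\cdots(\ell,u_\ell)(\ell+1,b).$$
Set $\eta(i,c)=g^{p+y_ic}$ for $i\le\ell$, and define $\eta$ arbitrarily on the other symbols. The product over the first $\ell$ symbols determines $\langle u,y\rangle$, so the distribution of these words belongs to $\mathcal F(\mathcal M,k)$.

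Learn it with $\varepsilon=0.1$, and let $f(u)$ be the value of $b$ that maximizes $Q(u,b)$. Each $u$ with $f(u)\ne\langle u,y\rangle$ contributes at least $0.8p^{-\ell}$ to the error. So $f$ is wrong on at most one eighth of its inputs. For the unit vector $e_i$ and a random $u$, the difference $f(u+e_i)-f(u)$ equals $y_i$ with probability at least $3/4$. Majority voting recovers $y$. □

The form of the bound in Theorem 1 is also necessary, if noisy parity needs time $\exp(\Omega(\ell^c))$ for some $c>0$. For $p=2$, the distribution above has two states. For any fixed even $\Delta$, its state is computed by a tree of parities with $\Delta/2$ levels and fan-in $\lceil\ell^{2/\Delta}\rceil$. Writing each parity as an OR of ANDs gives depth $\Delta$ and $\lambda=O(\ell^{2/\Delta})$. Any learner for shallow distributions then needs time $\exp(\Omega(\lambda^{c\Delta/2}))$.

Several questions are not settled here. This lower bound does not exclude a polynomial-time learner for a fixed stack of tiers. SAIA's exponents are large, and it is not offered as a model of acquisition. It approximates the distribution without naming the tiers. It allows exceptions that the automaton itself generates, such as violations of weighted constraints at any rate, but we have not treated adversarial corruption of the corpus.

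## 7 Conclusion

Probabilistic deterministic automata whose states have polynomial-size, constant-depth circuits can be learned from random positive examples in quasi-polynomial time, whatever their probabilities. This includes local constraints, overlapping tiers and bounded stacks of tiers, all acting together. For a fixed finite monoid with an unknown assignment of symbols, and assuming noisy linear equations are hard, the only obstacle to learning in this time is modular counting.
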